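\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mmc}{mmc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Norm Estimation Can Be Exponentially Easier\\on Sliding Windows than under Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Wei and Zhou showed that every symmetric norm can be approximated on sliding windows in roughly the space that it needs on turnstile streams, because both problems reduce to heavy hitters. We show that without permutation symmetry the two models can be exponentially far apart, with sliding windows the easier one. For infinitely many $n$, we construct an explicit monotone norm on $\R^n$ that can be $(1+\eps)$-approximated on the sliding windows of a polynomial-length stream in one pass and $\poly(1/\eps,\log n)$ bits. In contrast, every $P$-pass, $s$-bit algorithm that $D$-approximates it under deletions has $PsD=\Omega(n^{1/26})$, even if the stream only inserts a set of coordinates and then deletes a subset of them. The norm also needs polynomial distortion to embed linearly into $L_p$ for any fixed $p\le2$. Thus neither linear sketches nor such embeddings account for all the norms that are tractable on sliding windows.

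The upper bound comes from a general sampling algorithm. It applies to every norm that is close, on nonnegative vectors, to the square root of a quadratic form with unit diagonal and coefficients in $[0,1]$. The form need not be positive semidefinite. Storing polylogarithmically many items, the same algorithm $(1+\eps)$-approximates the sum of the kernel matrix for any black-box, nonnegative, positive semidefinite kernel with unit diagonal. It also estimates the number of close pairs (self-pairs included) in any metric space, with a slack of $4$ in the radius.
\end{abstract}

\section{Introduction}
Norm estimation has shaped the theory of data streams since the work of Alon, Matias and Szegedy~\cite{AMS99}. Two methods dominate the subject. One embeds the norm into $L_p$ for some $p\le 2$ and applies a stable projection~\cite{Ind06}. The other subsamples the coordinates and finds the heavy hitters of each subsample~\cite{CCF04,IW05}. Both yield linear sketches, so they tolerate deletions whether or not the application has any. We ask whether a norm can be estimated for a reason that has nothing to do with linear sketching, and we ask this for the following standard class.

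\begin{definition}[Monotone and symmetric norms]
A norm $\ell$ on $\R^n$ is \emph{monotone} if $\ell(x)\le\ell(y)$ whenever $|x_i|\le|y_i|$ for all $i$. It is \emph{symmetric} if it is also invariant under all permutations of the coordinates.
\end{definition}

For symmetric norms, linear sketches are all one needs. B{\l}asiok, Braverman, Chestnut, Krauthgamer and Yang~\cite{BBCKY17} gave a linear sketch of size $\mmc(\ell)^2\poly(1/\eps,\log n)$, where $\mmc$ is the maximum modulus of concentration, together with a nearly matching lower bound. Forbidding deletions does not reduce this space by more than $\poly(1/\eps,\log n)$; see Appendix~\ref{app:sym}.

\paragraph{Sliding window model.}
In the sliding window model~\cite{DGIM02}, an update counts only until $W$ further updates have arrived. The model is usually approached by adapting an algorithm for whole streams~\cite{BO07,KR19}. Braverman, Wei and Zhou~\cite{BWZ21} did so for all symmetric norms. They isolated the heavy-hitter problem inside the sketch of~\cite{BBCKY17}, solved it on sliding windows, and recovered the bound $\mmc(\ell)^2\poly(1/\eps,\log n)$. Their result suggests a general picture, in which a norm is tractable on sliding windows only when some turnstile sketch for it can be made to slide. We show that this picture is false.

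\paragraph{Problem statement.}
A stream $u_1,\dots,u_m$ of items from a universe $\mathcal U$ is fixed in advance, and the algorithm knows only an upper bound $M$ on $m$. The window is $I=\{m-W+1,\dots,m\}$ for some $W\le m$, and its frequency vector is given by $f_u=|\{t\in I:u_t=u\}|$. For norms on $\R^n$ we take $\mathcal U=[n]$ and $M=\poly(n)$. A \emph{$D$-approximation} to $\ell(f)$ is a number in $[\ell(f),D\ell(f)]$.

Our lower bounds need only a weak form of the turnstile model. A \emph{set-deletion stream} inserts each element of a set $A\subseteq\mathcal U$ once, and then deletes each element of a subset $A'\subseteq A$ once. Its frequency vector is the indicator of $A\setminus A'$. Such a stream has length at most $2|\mathcal U|$, and all its intermediate frequencies are $0$ or $1$.

\subsection{Our Results}
Our main result is an exponential separation between the two models.

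\begin{theorem}\label{thm:main}
For infinitely many $n$, there is an explicit monotone norm $N$ on $\R^n$ with the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1)$ and streams of length $\poly(n)$, a one-pass sliding window algorithm outputs a $(1+\eps)$-approximation to $N(f)$ with high probability, using $\poly(1/\eps,\log n)$ bits. For fixed $\eps$ it uses $O(\log^6n)$ bits.
\item For every $D\ge1$, any $P$-pass, $s$-bit algorithm that outputs a $D$-approximation to $N(f)$ with probability $2/3$ on all set-deletion streams has $PsD=\Omega(n^{1/26})$.
\end{enumerate}
\end{theorem}

There is no promise on the input. The lower bound survives even when the space, the number of passes and the approximation factor are all small powers of $n$. It rules out a reduction of $N$ to a small number of heavy hitters on subsets of the coordinates, even if the subsets are chosen adaptively, since CountSketch~\cite{CCF04} would carry out that reduction under deletions. The norm is invariant under a transitive group of coordinate permutations, so this weaker symmetry does not prevent a separation. We constructed $N$ for this purpose, and we have not optimized the exponent.

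Andoni, Krauthgamer and Razenshteyn~\cite{AKR15} proved that a norm with a small sketch embeds linearly into $L_p$, for each $p<1$, with small distortion. The analogous statement for insertion-only or sliding window algorithms fails, even if the embedding only has to preserve nonnegative vectors.

\begin{corollary}\label{cor:embed}
Fix $p\in(0,2]$. If a linear map $T$ satisfies $N(x)\le\|Tx\|_p\le D\cdot N(x)$ for all $x\ge0$, then $D=\Omega_p(n^{1/26})$.
\end{corollary}

The algorithm behind Theorem~\ref{thm:main} is general. A \emph{similarity} is a symmetric function $\kappa:\mathcal U\times\mathcal U\to[0,1]$ with $\kappa(u,u)=1$. It defines the quadratic form
\[F(x)=\sum_{u,v}\kappa(u,v)\,x_ux_v.\]
If $\kappa$ is equality, $F(f)$ is the second frequency moment. In general $F$ is indefinite and $\sqrt F$ is not convex. Our algorithm returns a value between $F$ and the square of every seminorm that $\sqrt F$ dominates.

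\begin{theorem}\label{thm:form}
Let $\kappa$ be any similarity and let $\eps\in(0,1)$. There is a one-pass algorithm that accesses items only by evaluating $\kappa$, stores $O(\eps^{-7}\log^5M)$ items and words, and has the following guarantee with probability at least $1-1/M$. At every time and for every window size, it outputs a number $Z$ such that
\[\frac{\ell(f)^2}{1+\eps}\le Z\le F(f)\]
for every seminorm $\ell$ on $\R^{\supp(f)}$ that satisfies $\ell(x)^2\le F(x)$ for all $x\ge0$.
\end{theorem}

In particular, if a norm satisfies $\ell\le\sqrt F\le D\ell$ on nonnegative vectors, then it has a $(1+\eps)D$-approximation in polylogarithmic space. For positive semidefinite $F$ this hypothesis is a Euclidean embedding of the nonnegative orthant. The theorem shows that nonnegative coefficients can take the place of semidefiniteness.

\paragraph{Kernel sums and close pairs.}
Theorem~\ref{thm:form} gives a $(1+\eps)$-approximation to $F(f)$ whenever $\kappa$ is positive semidefinite on the items of the window. In a metric space, let $C_\rho$ be the number of ordered pairs of active updates at distance at most $\rho$, self-pairs included. The theorem gives a value in $[C_\rho/(1+\eps),C_{4\rho}]$, with no assumption on the dimension or on the data. Both problems become polynomially hard under deletions.

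\begin{theorem}\label{thm:pairs}
For all integers $c\ge1$ and $W\ge2$, there is a metric on $(cW)^{O(c)}$ points with the following property. Suppose that a $P$-pass, $s$-bit algorithm outputs a value in $[C_1/D,C_c]$ with probability $2/3$ on set-deletion streams that leave at most $W$ items, where $D\ge1$. Then $Ps=\Omega(\sqrt{W/D})$. This holds even under the promise that the similarity $\mathbf 1[\dist(u,v)\le1]$ is positive semidefinite on the items that remain.
\end{theorem}

The similarity in Theorem~\ref{thm:pairs} is not positive semidefinite on the whole universe. Figure~\ref{fig:results} collects our bounds.

\begin{figure}[!htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
Problem & Sliding window & Deletions, $P\cdot s$ & Reference\\\hline\hline
Monotone norm $N$ & $\poly(1/\eps,\log n)$ bits & $\Omega(n^{1/26}/D)$ & Thm.~\ref{thm:main}\\\hline
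Kernel sum, semidefinite on the data & $O(\eps^{-7}\log^5M)$ items & $\Omega(\sqrt{W/D})$ & Cor.~\ref{cor:kernel}, Thm.~\ref{thm:pairs}\\\hline
Close pairs in a metric, slack $4$ & $O(\eps^{-7}\log^5M)$ items & $\Omega(\sqrt{W/D})$ & Cor.~\ref{cor:metric}, Thm.~\ref{thm:pairs}\\\hline
\end{tabular}
\caption{Upper bounds are for one pass and factor $1+\eps$. Lower bounds are for $P$ passes and factor $D$, and in the last two rows for a worst-case similarity or metric.}
\label{fig:results}
\end{figure}

\paragraph{Techniques.}
The algorithm samples updates and counts the later updates that are similar to each sample. It takes far more samples than it can store, and among samples with comparable counts it keeps only the most recent. The discarded updates may carry most of $F(f)$. However, we show that they split into a few sets with little similarity inside each set, so the triangle inequality makes them negligible for every seminorm below $\sqrt F$.

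For the separation, we call two points of $\F_q^4$ similar if they lie on a line whose direction is on the moment curve. Two properties of this geometry pull in opposite directions. Two distinct points that are not similar have at most two common neighbors, which makes $\sqrt F$ almost a norm on nonnegative vectors. On the other hand, the average of a function over a random line is close to its global average. This yields a Poincar\'e inequality that hides a planted line from turnstile algorithms.

\paragraph{Related work.}
Deletions are known to be costly for some problems other than norms. The closest result is due to Khanna, Padaki, Singal and Waingarten~\cite{KPSW25}. They show that a constant approximation to the diameter in a general metric needs polynomial space in one turnstile pass, although it is easy under insertions and on sliding windows~\cite{CSS16}. That gap disappears with a second pass. For constant-factor matchings in semi-streaming space, deletions cost $\Theta(\log\log n)$ passes~\cite{ABKNS25}. We know of no earlier superpolynomial separation of this kind for a monotone norm, even for one pass. Turnstile algorithms for very long streams are equivalent to linear sketches~\cite{LNW14}, but the equivalence can fail for short or binary streams~\cite{KP20}. Our lower bound does not use it. We follow instead the route from Poincar\'e inequalities to information complexity developed in~\cite{BJKS04,AJP10,AKR15}; the hard distribution and its inequality are our contribution.

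Counting the later occurrences of a sampled update goes back to~\cite{AMS99}, and it underlies sample-and-hold~\cite{EV02} and pick-and-drop sampling~\cite{BO13}. Closest to our algorithm is that of Jayaram, Woodruff and Zhou~\cite{JWZ24}, which finds $L_2$ heavy hitters by grouping samples by age and keeping the largest counters. We group by counter and keep the youngest samples. This makes the fate of a sample independent of the past, and allows an analysis for arbitrary similarities.

For kernel sums, Backurs, Indyk, Musco and Wagner~\cite{BIMW21} use a sample of $O(\sqrt W/\eps^2)$ points. Zhang~\cite{Zha26} gives a small sketch for the Gaussian kernel in fixed dimension, based on an explicit feature map. Liu and Zhang~\cite{LZ26} estimate the second moment of a hidden ground truth from a noisy similarity oracle, and prove that about $\sqrt m$ space is necessary and sufficient. Their oracle may have false negatives, so the true $L_2$ norm need not lie below $\sqrt F$, and their lower bound is consistent with Theorem~\ref{thm:form}.

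\subsection{Preliminaries}
Logarithms are in base two, and $M\ge4$ is a power of two. A word holds $O(\log M)$ bits or a sum of at most $M$ values of $\kappa$. For a set $A$ of stream positions, $F(A)$ and $\ell(A)$ denote the values of $F$ and $\ell$ on the frequency vector of $(u_t)_{t\in A}$. In our lower bounds, an algorithm may apply arbitrary transition functions to its state of $s\ge1$ bits, and it may read a random string for free.

\begin{definition}[Clique norm]
Let $\kappa$ take values in $\{0,1\}$ on a finite universe. A \emph{clique} is a set of pairwise similar items. The \emph{clique norm} is
\[J(x)=\max_{\mathcal C}\Big(\sum_{C\in\mathcal C}\Big(\sum_{u\in C}|x_u|\Big)^2\Big)^{1/2},\]
where $\mathcal C$ ranges over the partitions of the universe into cliques.
\end{definition}

As a maximum of monotone norms, $J$ is a monotone norm. Clearly $\|x\|_2^2\le J(x)^2\le F(x)$ for $x\ge0$.

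We need to count timestamps that arrive out of order. The following merge-and-reduce summary is standard; see~\cite{ZW07}.

\begin{lemma}[Tallies]\label{lem:tally}
Let $\delta\in[1/M,1]$. There is a deterministic data structure of $O(\delta^{-1}\log^3M)$ words that receives at most $M$ timestamps from $[M]$ in any order. Given $a$, it returns a value in $[E/(1+\delta),E]$, where $E$ is the number of received timestamps that are at least $a$.
\end{lemma}
\begin{proof}
Let $\delta'=\delta/(2\log M)$. A summary is a nonincreasing step function of $a$ whose nonzero values are powers of $1+\delta'$ in $[1,M]$, so it takes $O(\delta^{-1}\log^2M)$ words. A single timestamp has an exact summary. As in a binary counter, keep at most one summary of $2^j$ timestamps for each $j$, and merge two summaries by adding them and rounding down. A query adds up the current summaries. There are at most $\log M$ layers of rounding, and $(1+\delta')^{\log M}\le1+\delta$.
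\end{proof}

The Hellinger distance $h$ is the metric defined by $h^2(\mu,\mu')=\frac12\|\sqrt\mu-\sqrt{\mu'}\|_2^2$. The total variation distance is at most $\sqrt2\,h$.

\begin{lemma}[Hellinger distance and protocols, \cite{BJKS04}]\label{lem:bjks}
\
\begin{enumerate}
\item If $\sigma$ is a uniform bit and $\Pi$ has distribution $\mu_\sigma$ given $\sigma$, then $\mathrm I(\sigma;\Pi)\ge h^2(\mu_0,\mu_1)$.
\item If $\Pi(a,b)$ is the transcript distribution of a private-coin two-party protocol on inputs $a,b$, then $h^2(\Pi(a,b),\Pi(a,b'))\le2h^2(\Pi(a,b),\Pi(a',b'))$ for all $a,a',b,b'$.
\end{enumerate}
\end{lemma}

\section{Quadratic Forms in the Sliding Window Model}
In this section, we prove Theorem~\ref{thm:form}. For positions $t\le\tau$, let
\[c_t(\tau)=\sum_{t'=t}^{\tau}\kappa(u_t,u_{t'}),\qquad d_t=c_t(m).\]
Then $1\le d_t\le M$ and $F(f)=\sum_{t\in I}(2d_t-1)$. We therefore try to count, for each threshold $\lambda$, the positions with $d_t\ge\lambda$. A clique of $\sqrt W$ updates may contribute a constant fraction of $F(f)$, and about $\sqrt W$ samples are needed to hit it. The point is that these samples need not be in memory at the same time.

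Let $\delta=1/\lceil15/\eps\rceil$. We may assume $1/\delta\le M$, since otherwise we can store the stream. Set
\[\Lambda=\{2^{j\delta}:j=0,1,\dots,\delta^{-1}\log M\},\quad \Delta=\frac{14\ln M}{\delta},\quad R=\frac{12|\Lambda|}{\delta},\quad \eta=\frac{\delta^3}{2|\Lambda|},\quad S=\Big\lceil\frac{24R\Delta}{\eta}\Big\rceil.\]
The set $\Lambda$ contains all powers of two in $[1,M]$. For $\lambda\in\Lambda$ with $\lambda>1$, let $\lambda^-=2^{-\delta}\lambda$ be its predecessor and let $w_\lambda=2(\lambda-\lambda^-)$, so that $\delta\lambda\le w_\lambda\le2\delta\lambda$. Let $w_1=1$. If $\lambda_0$ is the largest threshold that is at most $d\in[1,M]$, then $\sum_{\lambda\le d}w_\lambda=2\lambda_0-1$ and $d\le(1+\delta)\lambda_0$. Hence
\begin{equation}\label{eq:weights}
\sum_{\lambda\le d}w_\lambda\le2d-1\le(1+2\delta)\sum_{\lambda\le d}w_\lambda.
\end{equation}
The \emph{rates} are $p=1,\frac12,\frac14,\dots,M^{-2}$. Put $\Delta_p=\Delta$ for $p<1$, and $\Delta_1=0$. A \emph{probe} consists of a timestamp, an item and a counter. Algorithm~\ref{alg:main} keeps a separate collection of probes for each rate, and a tally $T_{p,\lambda}$ from Lemma~\ref{lem:tally} for each rate and threshold.

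\begin{algorithm}[!htb]
\caption{Estimating a nonnegative quadratic form on sliding windows}
\label{alg:main}
\begin{algorithmic}[1]
\Require{A stream $u_1,\dots,u_m$, access to $\kappa$, and a window size $W$ given at query time}
\Ensure{The estimate $Z$ of Theorem~\ref{thm:form}}
\For{each update $u_\tau$ and each rate $p$}
\State With probability $p$, independently, create the probe $(\tau,u_\tau,0)$ at rate $p$.
\For{each probe $(t,u_t,c)$ at rate $p$}
\State $c'\gets c+\kappa(u_t,u_\tau)$
\State Insert $t$ into $T_{p,\lambda}$ for every $\lambda\in\Lambda$ with $c<\lambda\le c'$, and set $c\gets c'$.
\EndFor
\For{$i=0,\dots,\log M$}
\State Among the probes at rate $p$ with $2^i\le c<2^{i+1}$, evict all but the $S$ most recent.
\EndFor
\EndFor
\State $\widetilde E_p(\lambda)\gets$ the estimate by $T_{p,\lambda}$ of its number of timestamps in $I$, for all $p,\lambda$.
\State $U(\lambda)\gets\max_p\,(\widetilde E_p(\lambda)-\Delta_p)/((1+\delta)p)$ for all $\lambda\in\Lambda$.
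\State \Return $Z=\sum_{\lambda\in\Lambda}w_\lambda U(\lambda)$
\end{algorithmic}
\end{algorithm}

Fix a rate $p$. A probe is evicted only because of more recent probes. By induction on time, the history of the probes with timestamps greater than $t$ therefore does not depend on the coins tossed at times up to $t$. For $t\in I$, consider the run in which the coin at time $t$ is forced to create a probe and all other coins are unchanged. Call $t$ \emph{kept} for $(p,\lambda)$ if this run inserts $t$ into $T_{p,\lambda}$ by time $m$. Whether $t$ is kept depends only on the coins after time $t$.

Let $K_{p,\lambda}$ be the set of kept positions. Each of them has $d_t\ge\lambda$. The other positions $t\in I$ with $d_t\ge\lambda$ are \emph{lost}, and they form the set $X_{p,\lambda}$. Let $E_p(\lambda)$ be the true number of timestamps from $I$ in $T_{p,\lambda}$. This is the number of positions of $K_{p,\lambda}$ at which a probe was created.

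We first show that the algorithm counts the kept positions accurately.

\begin{lemma}[Kept positions are counted]\label{lem:kept}
With probability at least $1-1/M$, for all times, windows, rates $p$ and thresholds $\lambda$,
\[0\le U(\lambda)\le|\{t\in I:d_t\ge\lambda\}|,\qquad E_p(\lambda)\le2pU(\lambda)+2\Delta,\qquad |K_{p,\lambda}|\le(1+\delta)^3U(\lambda)+\frac{3\Delta_p}{p}.\]
\end{lemma}
\begin{proof}
Fix $m,W,p,\lambda$, and write $E=E_p(\lambda)$ and $K=|K_{p,\lambda}|$. Expose the coins backwards from time $m$. Membership of $t$ in $K_{p,\lambda}$ is known before the coin at $t$ is exposed. Since $1-p+pe^\theta\le\exp(p(e^\theta-1))$, we get $\E\exp(\theta E-p(e^\theta-1)K)\le1$ for every real $\theta$. By Markov's inequality, the exponent exceeds $7\ln M$ with probability at most $M^{-7}$. Take $\theta=\ln(1+\delta)$ and $\theta=\ln(1-\delta)$, and use $\ln(1+\delta)\ge\delta/(1+\delta)$ and $-\ln(1-\delta)\le\delta(1+\delta)$. This gives
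\begin{equation}\label{eq:conc}
E\le(1+\delta)pK+\Delta_p,\qquad pK\le(1+\delta)E+\Delta_p.
\end{equation}
For $p=1$ these inequalities hold because $E=K$. There are at most $M^2\cdot2(2\log M+1)\cdot|\Lambda|\le M^6$ inequalities in total, so they all hold with probability at least $1-1/M$.

The first inequality in \eqref{eq:conc} gives $U(\lambda)\le\max_p|K_{p,\lambda}|$, and the rate $p=1$ gives $U(\lambda)\ge0$. This proves the first claim. Lemma~\ref{lem:tally} and the definition of $U$ give $E\le(1+\delta)^2pU(\lambda)+(1+\delta)\Delta_p$, which implies the second claim. Substituting this bound into the second inequality in \eqref{eq:conc} gives the third.
\end{proof}

There may be many lost positions, but they have a simple structure. Call a set $A$ of positions \emph{$\gamma$-sparse} if $F(A')\le\gamma|A'|$ for all $A'\subseteq A$.

\begin{lemma}[Lost positions are covered by few sparse sets]\label{lem:lost}
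For every outcome of the coins, $X_{p,\lambda}$ is covered by sets $A_1,A_2,\dots$ such that $A_j$ is $\gamma_j$-sparse and
\[\sum_j\gamma_j\le\frac1S\sum_{i\ge0:\,2^i<\lambda}2^{i+2}E_p(2^i).\]
\end{lemma}
\begin{proof}
For each $i$ with $2^i<\lambda$, list the $E_p(2^i)$ insertions of timestamps from $I$ into $T_{p,2^i}$ in the order in which they occur. Mark every $S$-th entry of the list. For each marked insertion, occurring at time $\tau^*$ say, form the set
\[A=\{t\in I:\ t\le\tau^*,\ c_t(\tau^*)<2^{i+1}\}.\]
Since $\kappa\ge0$, every $A'\subseteq A$ has $F(A')\le2\sum_{t\in A'}c_t(\tau^*)\le2^{i+2}|A'|$. Thus $A$ is $2^{i+2}$-sparse, and the sparsity parameters have the claimed sum.

It remains to show that these sets cover each $t\in X_{p,\lambda}$. In the run that forces a probe at $t$, this probe is evicted at some time $\tau\le m$ with $c_t(\tau)<\lambda$. Let $2^i\le c_t(\tau)<2^{i+1}$. At that moment at least $S$ more recent probes have counters in $[2^i,2^{i+1})$. These probes have the same history in the actual run. Their timestamps lie in $I$, and each was inserted into $T_{p,2^i}$ at a time in $(t,\tau]$. The entries of our list that occur during $(t,\tau]$ are consecutive, and there are at least $S$ of them. So one of them, at a time $\tau^*\in(t,\tau]$, is marked. As $c_t(\tau^*)\le c_t(\tau)<2^{i+1}$, the corresponding set contains $t$.
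\end{proof}

We now choose one rate for each threshold and apply the triangle inequality.

\begin{proof}[Proof of Theorem~\ref{thm:form}]
We have $S=O(\eps^{-7}\log^3M)$. The algorithm stores $O(S\log^2M)$ probes, and its tallies take $O(\eps^{-2}\log^5M)$ words. This proves the space bound.

Assume the event of Lemma~\ref{lem:kept}. By \eqref{eq:weights}, $Z\le\sum_{t\in I}\sum_{\lambda\le d_t}w_\lambda\le F(f)$. For the lower bound, let $Q=\sum_\lambda\lambda U(\lambda)$, so that $Q\le Z/\delta\le M^2/\delta$.

For $\lambda>1$, let $p$ be the largest rate with $pQ\le R\lambda\Delta$. It exists because $p=M^{-2}$ qualifies. Write $K_\lambda=K_{p,\lambda}$ and $X_\lambda=X_{p,\lambda}$. Either $p=1$ and $\Delta_p=0$, or $2pQ>R\lambda\Delta$. In both cases Lemma~\ref{lem:kept} gives
\[|K_\lambda|\le(1+\delta)^3U(\lambda)+\frac{6Q}{R\lambda}.\]
For $\lambda=1$ use the rate $p=1$. Then $K_1=I$, $X_1=\emptyset$ and $|K_1|\le(1+\delta)^3U(1)$. Summing over the thresholds,
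\begin{equation}\label{eq:Y}
Y:=\sum_\lambda w_\lambda|K_\lambda|\le(1+\delta)^3Z+\frac{12\delta|\Lambda|Q}{R}\le(1+\delta)^3Z+\delta Z\le(1+5\delta)Z.
\end{equation}

Let $G=I\setminus\bigcup_\lambda X_\lambda$. Each $t\in G$ lies in $K_\lambda$ for all $\lambda\le d_t$. By \eqref{eq:weights},
\begin{equation}\label{eq:good}
\ell(G)^2\le F(G)\le\sum_{t\in G}(2d_t-1)\le(1+2\delta)Y.
\end{equation}

Partition $I\setminus G$ into the sets $X'_\lambda=X_\lambda\setminus\bigcup_{\lambda'<\lambda}X_{\lambda'}$ for $\lambda>1$. By Lemmas~\ref{lem:kept} and~\ref{lem:lost}, $X'_\lambda$ is covered by $\gamma_j$-sparse sets $A_j$ with
\[\sum_j\gamma_j\le\frac{8pQ+16\lambda\Delta}{S}\le\frac{24R\lambda\Delta}{S}\le\eta\lambda.\]
Subsets of sparse sets are sparse, so we may assume that the $A_j$ partition $X'_\lambda$. The triangle inequality and Cauchy--Schwarz give
\[\ell(X'_\lambda)\le\sum_j\sqrt{F(A_j)}\le\sum_j\sqrt{\gamma_j|A_j|}\le\sqrt{\eta\lambda|X'_\lambda|}.\]
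A position in $X'_\lambda$ has $d_t\ge\lambda^-$ and is not in $X_{\lambda^-}$, so it lies in $K_{\lambda^-}$. Hence $\lambda|X'_\lambda|\le2\lambda^-|K_{\lambda^-}|\le\frac2\delta w_{\lambda^-}|K_{\lambda^-}|$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:bad}
\ell(I\setminus G)\le\sum_{\lambda>1}\sqrt{\eta\lambda|X'_\lambda|}\le\sqrt{2\eta|\Lambda|Y/\delta}=\delta\sqrt Y.
\end{equation}
Combining \eqref{eq:Y}, \eqref{eq:good} and \eqref{eq:bad}, we obtain $\ell(f)\le(1+2\delta)\sqrt Y\le(1+5\delta)\sqrt Z$. Finally, $(1+5\delta)^2\le1+\eps$.
\end{proof}

\section{Planted Lines in the Turnstile Model}
In this section, we show that an algorithm that must handle deletions cannot detect a line hidden among random points.

Let $q\ge d\ge4$ with $q$ prime, and let $V=\F_q^d$. For $j\in\F_q$, let $v_j=(1,j,\dots,j^{d-1})$. By the Vandermonde determinant, any $d$ of these vectors are linearly independent. A \emph{line} will always mean a set $\{u+yv_j:y\in\F_q\}$. Two points are \emph{similar} if some line contains both. Each point is similar to $1+q(q-1)\le q^2$ points.

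\begin{definition}[Scattered and planted blocks]
Let $k$ be a positive integer with $kd\le q$. Let $\nu_0$ be the distribution of the frequency vector of $k$ independent uniform points of $V$. To sample from $\nu_1$, choose a line $L$ with uniform $u$ and $j$, and take the frequency vector of $k$ independent uniform points of $L$.
\end{definition}

Under the clique norm, a planted block has norm $k$, while a scattered block typically has norm $O(\sqrt k)$. Nevertheless, a planted block moves no character much more than a scattered block does.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $\phi:V\to\mathbb C$ satisfy $|\phi(u)|=1$ for all $u$, and let $\chi(x)=\prod_u\phi(u)^{x_u}$. Then
\[\E_{x\sim\nu_1}|1-\chi(x)|^2\le6\E_{x\sim\nu_0}|1-\chi(x)|^2.\]
\end{lemma}
\begin{proof}
Let $\mu$ be the average of $\phi$ over $V$, let $\mu_L$ be its average over the line $L$, and let $\beta=1-|\mu|^2$. Since $|1-\chi|^2=2-2\re\chi$, we must show that $1-\re\E\mu_L^k\le6(1-\re\mu^k)$.

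Expand $\phi$ in the characters of $V$. Averaging in direction $v_j$ preserves the frequencies $\xi$ with $\langle\xi,v_j\rangle=0$ and removes the others. For $\xi\ne0$, the expression $\langle\xi,v_j\rangle$ is a nonzero polynomial in $j$ of degree less than $d$. Thus $\E\mu_L=\mu$ and, by Parseval's identity,
\[\E|\mu_L-\mu|^2=\sum_{\xi\ne0}|\widehat\phi(\xi)|^2\Pr_j[\langle\xi,v_j\rangle=0]\le\frac{d\beta}{q}\le\frac\beta k.\]
Taylor's theorem on the unit disc gives $|\mu_L^k-\mu^k-k\mu^{k-1}(\mu_L-\mu)|\le\frac{k^2}{2}|\mu_L-\mu|^2$. Taking expectations, $|\E\mu_L^k-\mu^k|\le k\beta/2$. On the other hand,
\[1-\re\mu^k\ge1-(1-\beta)^{k/2}\ge1-e^{-k\beta/2}\ge\tfrac13\min(1,k\beta).\]
If $k\beta\ge1$, the claim follows from $1-\re\E\mu_L^k\le2$. Otherwise, $1-\re\E\mu_L^k\le(1-\re\mu^k)+k\beta/2\le\frac52(1-\re\mu^k)$.
\end{proof}

To keep all frequencies in $\{0,1\}$, we make $B$ copies of each point and work in the universe $V\times[B]$. The \emph{projection} of $x\in\R^{V\times[B]}$ is the vector $\bar x\in\R^V$ with $\bar x_u=\sum_{i\in[B]}|x_{u,i}|$.

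\begin{lemma}[Detecting a planted block is hard]\label{lem:planted}
Let $r\ge1$ and $B\ge100rk$. Let $\mathcal N,\mathcal Y\subseteq\Z_{\ge0}^V$ have the following property for every $0\le r'<r$: if $y$ is a sum of $r'$ independent samples from $\nu_0$, and $x\sim\nu_1$ is independent of $y$, then
\[\Pr[y\in\mathcal N]\ge0.99\qquad\text{and}\qquad\Pr[y+x\in\mathcal Y]\ge0.99.\]
Suppose that a $P$-pass, $s$-bit algorithm for set-deletion streams on $V\times[B]$ rejects with probability at least $2/3$ when $\bar f\in\mathcal N$, and accepts with probability at least $2/3$ when $\bar f\in\mathcal Y$. Then $Ps=\Omega(r)$.
\end{lemma}
\begin{proof}
\emph{The protocol.} Let $\Gamma=\Z_B^V$, with entries represented in $\{0,\dots,B-1\}$. Alice holds $a\in\Gamma$ and Bob holds $b\in\Gamma$. They simulate the algorithm on the stream in which Bob inserts $\{(u,i):i\le b_u\}$ and Alice then deletes $\{(u,i):i\le a_u\}$. The transcript $\Pi$, including the output, has at most $C=2Ps+1$ bits. If $a\le b$ coordinatewise, this is a set-deletion stream with $\bar f=b-a$. Otherwise we assume nothing about the output.

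\emph{Direct sum.} Independently for each $i\in[r]$, draw a uniform $z_i\in\Gamma$, a block $x_i\sim\nu_0$, a uniform owner $e_i\in\{\text{Alice},\text{Bob}\}$ and a uniform bit $\sigma_i$. Working in $\Gamma$, set
\[(a_i,b_i)=\begin{cases}(z_i,\ z_i+\sigma_ix_i)&\text{if }e_i=\text{Bob},\\(z_i+\sigma_ix_i,\ z_i+x_i)&\text{if }e_i=\text{Alice},\end{cases}\]
and run the protocol on $a=\sum_ia_i$ and $b=\sum_ib_i$. Let $\Theta$ consist of all the triples $(z_i,x_i,e_i)$ and the random string of the algorithm. The bits $\sigma_i$ are independent given $\Theta$, so $\sum_i\mathrm I(\sigma_i;\Pi\mid\Theta)\le C$. Fix an index $i$ with $\mathrm I(\sigma_i;\Pi\mid\Theta)\le C/r$.

Let $\omega$ be $\Theta$ without its $i$-th triple. Let $\Pi_\omega(a',b')$ be the distribution of the transcript when $\omega$ is fixed, $(a_i,b_i)=(a',b')$, and the other bits $\sigma_j$ are random. Each of these bits affects only the input of its owner. Hence $\Pi_\omega$ is the transcript distribution of a private-coin protocol. Below, $z$ is uniform in $\Gamma$, and expectations are also over $\omega$ and $z$. By Lemma~\ref{lem:bjks}(1) and the triangle inequality,
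\begin{align*}
\frac Cr&\ge\frac12\E_{x\sim\nu_0}\Big[h^2\big(\Pi_\omega(z,z),\Pi_\omega(z,z+x)\big)+h^2\big(\Pi_\omega(z,z+x),\Pi_\omega(z+x,z+x)\big)\Big]\\
&\ge\frac14\E_{x\sim\nu_0}h^2\big(\Pi_\omega(z,z),\Pi_\omega(z+x,z+x)\big).
\end{align*}

\emph{From scattered to planted blocks.} For fixed $\omega$, let $\Psi(z)=\sqrt{\Pi_\omega(z,z)}$, a vector indexed by transcripts. Parseval's identity on $\Gamma$ gives
\[\E_z\|\Psi(z+x)-\Psi(z)\|_2^2=\sum_\chi\|\widehat\Psi(\chi)\|_2^2\,|1-\chi(x)|^2.\]
Every character $\chi$ of $\Gamma$ has the form in Lemma~\ref{lem:poincare}. So replacing $\nu_0$ by $\nu_1$ increases the expectation of this quantity by a factor of at most $6$. Together with Lemma~\ref{lem:bjks}(2), this gives
\[\E_{x\sim\nu_1}h^2\big(\Pi_\omega(z,z),\Pi_\omega(z,z+x)\big)\le\frac{48C}{r}.\]
Consider the two experiments $(a_i,b_i)=(z,z)$ and $(a_i,b_i)=(z,z+x)$ with $x\sim\nu_1$. By Jensen's inequality, their acceptance probabilities differ by at most $\sqrt{96C/r}$.

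\emph{Correctness.} For $j\ne i$, the difference $b_j-a_j$ is $0$ or $x_j$, and $(e_j,\sigma_j)$ alone determines which. Let $y$ be the integer sum of the blocks $x_j$ that occur. It is a sum of fewer than $r$ independent samples from $\nu_0$. In $\Gamma$ we have $b=a+g$, where $g=y$ in the first experiment and $g=y+x$ in the second. Because of $z$, the vector $a$ is uniform and independent of $g$. So $b=a+g$ holds over the integers, except with probability at most $rk/B\le0.01$. The first experiment therefore accepts with probability at most $\frac13+0.02$, and the second with probability at least $\frac23\cdot0.98$. Hence $\sqrt{96C/r}\ge0.3$, and $Ps=\Omega(r)$.
\end{proof}

\section{Monotone Norms}
In this section, we construct the norm of Theorem~\ref{thm:main}. Let $q\ge5$ be prime and $V=\F_q^4$. Let $F$ and $J$ be the quadratic form and the clique norm of the similarity on $V$ from the previous section. Theorem~\ref{thm:form} returns a value between $J^2/(1+\eps)$ and $F$, so we first bound the gap between them.

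\begin{lemma}[The form is close to the clique norm]\label{lem:gap}
For all $x\in\R^V$ with $x\ge0$,
\[J(x)^2\le F(x)\le J(x)^2+3\|x\|_1\|x\|_2.\]
\end{lemma}
\begin{proof}
Call $u$ a \emph{corner} of the ordered pair $(v,w)$ if $u\notin\{v,w\}$ and $v,w$ lie on two different lines through $u$. In that case $u=v+yv_j$ and $w-v=yv_j+y'v_{j'}$, with $j\ne j'$ and $y,y'\ne0$. Any four directions are independent, so such a representation of $w-v$ is unique up to the order of its two terms. Thus each pair has at most two corners.

For a line $L$ through $u$, let $x_{u,L}=\sum_{v\in L\setminus\{u\}}x_v$. Let $L(u)$ be a line through $u$ that maximizes $x_{u,L}$, and let $g_u=\sum_{L\ne L(u)}x_{u,L}$ be the mass on the other lines through $u$. With sums taken over the lines through $u$,
\[g_u^2\le\Big(\sum_Lx_{u,L}\Big)\Big(\sum_Lx_{u,L}-x_{u,L(u)}\Big)\le\Big(\sum_Lx_{u,L}\Big)^2-\sum_Lx_{u,L}^2=\sum_{L\ne L'}x_{u,L}\,x_{u,L'}.\]
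The right side is the sum of $x_vx_w$ over the pairs $(v,w)$ that have $u$ as a corner. Summing over $u$ gives $\|g\|_2^2\le2\|x\|_1^2$.

Partition $V$ according to the value of $L(u)$. Each part is contained in a line, so it is a clique. The pairs inside the parts contribute at most $J(x)^2$ to $F(x)$. If similar points $u,v$ lie in different parts, then the line through both differs from $L(u)$ or from $L(v)$. These pairs contribute at most $2\sum_ux_ug_u\le2\sqrt2\,\|x\|_2\|x\|_1$.
\end{proof}

We absorb the error term by adding multiples of the $L_2$ and $L_1$ norms. Their weights are large enough to dominate the error, and small enough that a planted block still stands out.

\begin{definition}[The separating norm]
Let $B=\lceil q^{1.2}\rceil$ and $n=q^4B$. For $x\in\R^{V\times[B]}=\R^n$, let
\[N(x)=N_0(\bar x),\qquad\text{where}\qquad N_0(y)=\Big(J(y)^2+q^{0.6}\|y\|_2^2+q^{-0.4}\|y\|_1^2\Big)^{1/2}.\]
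\end{definition}

The function $N_0$ is a monotone norm. Projection is absolutely homogeneous, monotone and coordinatewise subadditive, so $N$ is a monotone norm too. It is invariant under translations of $V$ and permutations of $[B]$, which together act transitively on the coordinates. Note that $q^{0.2}=\Theta(n^{1/26})$.

Take the block size $k=\lfloor q/4\rfloor$, so that $k>q/10$. Two independent uniform points are similar with probability at most $q^{-2}$, so $\E_{x\sim\nu_0}F(x)\le k+k^2q^{-2}\le2k$. Since $\|x\|_2^2\le J(x)^2\le F(x)$, and since a planted block is supported on a clique,
\begin{equation}\label{eq:blocks}
\E_{x\sim\nu_0}N_0(x)^2\le2k(1+q^{0.6})+q^{-0.4}k^2\le2q^{1.6},\qquad N_0(x)\ge k\ \text{ for all }x\in\supp(\nu_1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} We may assume $M\ge n$. Replace each update $(u,i)$ by $u$, so that the window has frequency vector $\bar f$ and $\|\bar f\|_1=W$. Suppose first that $\eps\ge q^{-0.1}$. Run Algorithm~\ref{alg:main} with the line similarity to get $Z_1$, and with the equality similarity to get $Z_2$. Theorem~\ref{thm:form}, applied with $\ell=J$ and $\ell=\|\cdot\|_2$, and Lemma~\ref{lem:gap} show that with probability at least $1-2/M$,
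\[\frac{J(\bar f)^2}{1+\eps}\le Z_1\le J(\bar f)^2+3\|\bar f\|_1\|\bar f\|_2,\qquad\frac{\|\bar f\|_2^2}{1+\eps}\le Z_2\le\|\bar f\|_2^2.\]
By the inequality of arithmetic and geometric means, $N(f)^2\ge2q^{0.1}\|\bar f\|_1\|\bar f\|_2$. Therefore
\[\frac{N(f)^2}{1+\eps}\le Z_1+q^{0.6}Z_2+q^{-0.4}W^2\le\Big(1+\frac{3\eps}{2}\Big)N(f)^2.\]
Items and counters take $O(\log n)$ bits each, so the space is $O(\eps^{-7}\log^6n)$ bits.

If $\eps<q^{-0.1}$, then $|V|<\eps^{-40}$. We keep one tally of accuracy $\eps$ for each point of $V$, or the whole stream if $\eps<1/M$. This takes $\poly(1/\eps,\log n)$ bits and gives every coordinate of $\bar f$ within a factor of $1+\eps$, which suffices because $N_0$ is monotone. In both cases, rescaling the output and dividing $\eps$ by a constant gives a $(1+\eps)$-approximation.

\emph{Lower bound.} Let $r=\lfloor q^{0.2}/(2000D)\rfloor$. If $r=0$, then $D=\Omega(q^{0.2})$ and we are done. Otherwise note that $B\ge100rk$, and let
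\[\mathcal N=\{y:N_0(y)\le200rq^{0.8}\},\qquad\mathcal Y=\{y:N_0(y)\ge k\}.\]
By \eqref{eq:blocks} and the triangle inequality, a sum $y$ of fewer than $r$ scattered blocks has $\E N_0(y)\le2rq^{0.8}$. By Markov's inequality, it lies in $\mathcal N$ with probability at least $0.99$. By \eqref{eq:blocks} and monotonicity, adding a planted block always puts it in $\mathcal Y$. Since $D\cdot200rq^{0.8}\le q/10<k$, a $D$-approximation distinguishes $\mathcal N$ from $\mathcal Y$. Lemma~\ref{lem:planted} gives $Ps=\Omega(r)=\Omega(n^{1/26}/D)$.
\end{proof}

\subsection{Applications}
We now derive the remaining results stated in the introduction.

\paragraph{Embeddings.}
The Poincar\'e inequality bounds the distortion directly.

\begin{proof}[Proof of Corollary~\ref{cor:embed}]
Identify $\R^V$ with the vectors supported on $V\times\{1\}$, on which $N=N_0$. For $\theta\in\R^V$ and $\tau>0$, apply Lemma~\ref{lem:poincare} with $\phi(u)=e^{\mathrm i\tau\theta_u}$ to get
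\[\E_{x\sim\nu_1}\big[1-\cos(\tau\langle\theta,x\rangle)\big]\le6\E_{x\sim\nu_0}\big[1-\cos(\tau\langle\theta,x\rangle)\big].\]
For $p<2$, integrate against $\tau^{-1-p}\,d\tau$. For $p=2$, divide by $\tau^2$ and let $\tau\to0$. In both cases $\E_{\nu_1}|\langle\theta,x\rangle|^p\le6\E_{\nu_0}|\langle\theta,x\rangle|^p$. Summing or integrating over the coordinates of $T$, and using \eqref{eq:blocks} and Jensen's inequality,
\[k^p\le\E_{\nu_1}\|Tx\|_p^p\le6\E_{\nu_0}\|Tx\|_p^p\le6D^p(2q^{1.6})^{p/2}.\]
Hence $D=\Omega_p(q^{0.2})$.
\end{proof}

\paragraph{Kernel sums.}
If $\kappa$ is positive semidefinite on the items of the window, then $\sqrt F$ is itself a seminorm on $\R^{\supp(f)}$. Taking $\ell=\sqrt F$ in Theorem~\ref{thm:form} gives the following. It covers the Gaussian and Laplacian kernels in every dimension, and it needs no feature map.

\begin{corollary}\label{cor:kernel}
Let $\kappa$ be a similarity that is positive semidefinite on the items of the window. A one-pass sliding window algorithm with black-box access to $\kappa$ outputs a $(1+\eps)$-approximation to $\sum_{t,t'\in I}\kappa(u_t,u_{t'})$ with probability at least $1-1/M$. It stores $O(\eps^{-7}\log^5M)$ items and words, and makes $O(\eps^{-7}\log^5M)$ kernel evaluations per update.
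\end{corollary}

\paragraph{Close pairs in metric spaces.}
A distance threshold is generally not a positive semidefinite kernel. We can use the clique norm at a larger radius instead.

\begin{corollary}\label{cor:metric}
For any metric and any radius $\rho$, a one-pass sliding window algorithm with black-box access to distances outputs a value in $[C_\rho/(1+\eps),C_{4\rho}]$ with probability at least $1-1/M$. It stores $O(\eps^{-7}\log^5M)$ points and words.
\end{corollary}
\begin{proof}
Let $\kappa(u,v)=\mathbf 1[\dist(u,v)\le4\rho]$, so that $F(f)=C_{4\rho}$, and let $J$ be the clique norm on $\supp(f)$. By Theorem~\ref{thm:form}, it suffices to show that $C_\rho\le J(f)^2$.

For $u\in\supp(f)$, let $b(u)$ be the number of active updates within distance $\rho$ of $u$. Repeatedly choose an unassigned point $v$ with the largest $b(v)$ as a center, and assign to it all unassigned points within distance $2\rho$. Let $a(v)$ be the total frequency assigned to $v$. Then $C_\rho=\sum_uf_ub(u)\le\sum_va(v)b(v)$, where $v$ ranges over the centers. The assigned groups are disjoint cliques, so $\sum_va(v)^2\le J(f)^2$. The centers are more than $2\rho$ apart, so the balls of radius $\rho$ around them are also disjoint cliques, and $\sum_vb(v)^2\le J(f)^2$. Cauchy--Schwarz completes the proof.
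\end{proof}

\paragraph{Close pairs and kernel sums under deletions.}
Raising the dimension $d$ pushes the scattered points arbitrarily far apart. The case $c=1$ below is the lower bound for kernel sums.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $d=2c+2$, let $q\in[10dW,20dW]$ be prime, and let $B=100W$. The similarity graph on $V=\F_q^d$ is connected because the directions span $V$. Define the distance between distinct items $(u,i)$ and $(v,i')$ of $V\times[B]$ to be the larger of $1$ and the graph distance from $u$ to $v$. This is a metric on $(cW)^{O(c)}$ points.

Let $k=\lfloor\sqrt{DW}\rfloor+1$ and $r=\lfloor W/k\rfloor$. If $r=0$ the bound is trivial. Otherwise $kd\le q$ and $B\ge100rk$. A ball of radius $c$ in the graph has at most $q^{2c}$ points, so two independent uniform points are within distance $c$ with probability at most $q^{-2}$. Consider the at most $W$ points sampled in fewer than $r$ scattered blocks and one planted block. Any two of them are independent and uniform unless both are planted. So with probability at least $1-W^2/q^2\ge0.99$, every pair that is not entirely planted is at distance greater than $c$.

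On this event, the scattered points alone have $C_c\le W$, while adding the planted block gives $C_1\ge k^2>DW$. In both cases the similarity matrix of the remaining items is block diagonal with all-ones blocks, so it is positive semidefinite. Let $\mathcal N$ and $\mathcal Y$ be the sets of frequency vectors that arise in these two cases. Testing whether the output exceeds $W$ distinguishes them, and Lemma~\ref{lem:planted} gives $Ps=\Omega(r)=\Omega(\sqrt{W/D})$.
\end{proof}

\appendix
\section{Symmetric Norms Admit No Such Separation}\label{app:sym}
For completeness, we give an insertion-only version of the disjointness lower bound of~\cite{BBCKY17}. With their turnstile algorithm, it shows that the norm in Theorem~\ref{thm:main} cannot be symmetric. Recall that $\mmc(\ell)$ is the maximum over $j\le n$ of the ratio between the maximum and the median of $\ell$ on the Euclidean unit sphere of the first $j$ coordinates.

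\begin{lemma}
For a symmetric norm $\ell$ on $\R^n$, any one-pass insertion-only algorithm that outputs a $2$-approximation with probability $2/3$ uses $\Omega(\mmc(\ell)^2/\log^2n)$ bits.
\end{lemma}
\begin{proof}
Let $\varphi(k)$ be the norm of a vector with $k$ ones and zeros elsewhere. Let $j$ attain $\mmc(\ell)$, and let $k\le j$ maximize $\varphi(k)/\sqrt k$. The $2^i$-th largest coordinate of a unit vector in $\R^j$ is at most $2^{-i/2}$ in absolute value. Splitting the sorted vector into dyadic blocks shows that its norm is at most $(1+\log j)\varphi(k)/\sqrt k$. With probability greater than $1/2$, at least half of the coordinates of a random unit vector are $\Omega(1/\sqrt j)$ in absolute value, so the median is $\Omega(\varphi(j)/\sqrt j)$. Hence
\[\mmc(\ell)^2\le O(\log^2n)\cdot\frac{j\,\varphi(k)^2}{k\,\varphi(j)^2}.\]
Consider set disjointness with $T=\lfloor2\varphi(j)/\varphi(k)\rfloor+1$ players and $\lfloor j/k\rfloor$ elements. Represent each element by its own block of $k$ coordinates, and let each player insert the blocks of its elements. Pairwise disjoint sets give norm at most $\varphi(j)$. An element common to all the sets gives norm at least $T\varphi(k)>2\varphi(j)$. Distinguishing these cases takes $\Omega(j/(kT))$ bits of communication~\cite{Gro09}, so the algorithm uses $\Omega(j/(kT^2))$ bits. The claim follows from $T\le3\varphi(j)/\varphi(k)$.
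\end{proof}

\end{document}
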